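\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\rd}[2]{\lceil #1\rceil_{#2}}

\title{Interpolant Existence is Decidable for\\ Propositional Dynamic Logic without tests}
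\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gattinger recently found a valid implication of test-free Propositional Dynamic Logic (PDL) that has no test-free Craig interpolant.
We determine all such implications: one can decide, in triply exponential time, whether an implication between two PDL formulas has a test-free interpolant.
The two formulas may contain tests and any number of atomic programs.
In particular, it is decidable whether a PDL formula is equivalent to a test-free one.

We also strengthen the negative result itself.
If a fragment of PDL contains the test-free formulas, is closed under Boolean connectives and test-free modalities, and has interpolation, then it is as expressive as full PDL.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL)~\cite{FL79} describes labelled transition systems by modalities indexed with regular programs.
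Tests allow a program to inspect the states that it passes.
For instance, $\langle (p?;a)^*\rangle q$ says that a $q$-state can be reached by $a$-steps taken from $p$-states.
A modality without tests sees only the label of a path and its last state.

Full PDL has Craig interpolation~\cite{PDL26}, but Gattinger~\cite{Gat26} showed that its test-free fragment does not.
Hence validity does not tell us whether an implication has a test-free interpolant.
If there is one, we can find it by trying all candidates.
The difficulty is to recognise that there is none, because neither the modal depth of an interpolant nor the regular programs in it are known in advance.

We show that this problem is decidable in triply exponential time, for implications of full PDL over arbitrary Kripke models (Theorem~\ref{t:main}).
Whenever the answer is negative, our proof builds countermodels that play the role of the one constructed in~\cite{Gat26} for a single implication.
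We then show that interpolation cannot be restored by allowing only some tests.
Every fragment of PDL that includes the test-free one, is closed under Boolean connectives and test-free modalities, and is less expressive than PDL, fails interpolation (Theorem~\ref{t:least}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basics} fixes notation.
The algorithm and the plan of the proof are in Section~\ref{sec:overview}.
Section~\ref{sec:interpolants} obtains an interpolant when the algorithm says yes, and Section~\ref{sec:models} obtains countermodels when it says no.
Section~\ref{sec:tests} concerns fragments with tests, and Section~\ref{sec:method} is a note on methodology.

\section{Related Work}\label{sec:related}

The closest result is the counterexample of~\cite{Gat26}.
It follows the failures of interpolation for temporal logic~\cite{Mak91} and for common knowledge~\cite{Stu09}, and the theorem that tests add expressive power~\cite{BP81}.
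The countdown chains with detours in Section~\ref{sec:models} generalise the model of~\cite{Gat26}, and the two formulas in the proof of Theorem~\ref{t:least} generalise its implication.

Interpolant existence has been decided for several logics without interpolation, including the guarded and two-variable fragments~\cite{JW21} and linear temporal logic over finite words; see the survey~\cite{KWZ25}.
From~\cite{JW21} we take the idea of eliminating sets of types.
The usual criterion in this area is that no interpolant exists iff the premise and the negated conclusion have models that are bisimilar in the common vocabulary.
This criterion fails here: by~\cite{PDL26}, a valid PDL implication never has such models.

For weaker target logics, Jung and Ko{\l}odziejski~\cite{JK25} decide whether two $\mu$-calculus formulas are separated by a basic modal formula.
Boja\'nczyk and Walukiewicz~\cite{BW06} decide definability with the operators $\mathsf{EF}$ and $\mathsf{EX}$ on finite trees.
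Benerecetti et al.~\cite{Ben26} decide definability in PDL and related logics for tree languages given by a condition on all branches.
We know of no earlier procedure for interpolants or definitions in test-free PDL.
Our use of finite semigroups is in the tradition of separation algorithms for word languages~\cite{PZ16}.
It relies on factorization forests~\cite{Sim90}, and Lemma~\ref{l:cover} adapts an induction from the theory of stabilisation monoids~\cite{Col13}.

Least extensions with interpolation were identified for temporal languages in~\cite{GC09} and for first-order fragments in~\cite{CC23}.
Theorem~\ref{t:least} uses their method of writing down implications with only one possible interpolant.

\section{Basics}\label{sec:basics}

Formulas and programs are given by
\[
\chi ::= \bot \mid p \mid \lnot\chi \mid \chi\land\chi \mid [\alpha]\chi
\qquad\qquad
\alpha ::= a \mid \chi? \mid \alpha\cup\alpha \mid \alpha;\alpha \mid \alpha^*
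\]
with the usual abbreviations and Kripke semantics~\cite{HKT00}.
An expression without `?' is \emph{test-free}.
The \emph{depth} of a test-free formula is its nesting depth of modalities.
We write $\voc(\chi)$ for the set of proposition letters and atomic programs in $\chi$.

\begin{definition}
Let $\sigma$ be a finite vocabulary.
A \emph{$\sigma$-interpolant} for $\phi\to\psi$ is a formula $\theta$ with $\voc(\theta)\subseteq\sigma$ such that $\phi\to\theta$ and $\theta\to\psi$ are valid.
For $\sigma=\voc(\phi)\cap\voc(\psi)$ we just say \emph{interpolant}.
\end{definition}

Until the end of Section~\ref{sec:models} we fix PDL formulas $\phi,\psi$ and a finite vocabulary $\sigma$.
Let $A$ be the set of atomic programs in $\sigma$.
A test-free program over $A$ denotes a regular language.
Conversely, every nonempty regular $L\subseteq A^+$ is denoted by such a program, since it can be built from letters by union, concatenation and ${}^+$.
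We write $x\rel{L}y$ if some path from $x$ to $y$ has its label in $L$.

Let $\Sigma$ be the Fischer--Ladner closure of $\phi$, $\psi$ and the proposition letters in $\sigma$.
The \emph{type} of a state is the set of formulas in $\Sigma$ that it satisfies, and $T$ is the set of types that occur in Kripke models.
We make $T$ into a model $\cT$.
A letter $p$ holds at $t$ iff $p\in t$, and $t\rel{b}t'$ iff some $b$-edge in some model leads from type $t$ to type $t'$.
This is a filtration of any model that realises all these types and edges.
So by the filtration lemma~\cite{FL79}, each state $t$ of $\cT$ has type $t$.

\begin{definition}
Let $t\in T$ and $[\alpha]\chi\in\Sigma\setminus t$.
A \emph{witness} is a path in $\cT$ from $t$ that executes $\alpha$ and ends in a type without $\chi$.
Cut each witness just before its first edge with a label outside $A$, if it has one.
The set of resulting paths is a \emph{demand} of $t$.
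\end{definition}

In any Kripke model, a state of type $t$ \emph{meets} every demand of $t$: it starts a path whose image in $\cT$ belongs to the demand.
The converse also holds.

\begin{lemma}\label{l:label}
Let $G$ be a graph with edge labels from $A$ and let $\lambda\colon G\to\cT$ preserve labelled edges.
Suppose that every node $x$ meets all demands of $\lambda(x)$.
Then $G$ extends to a Kripke model in which each $x\in G$ has type $\lambda(x)$ and has no new outgoing $A$-edges.
\end{lemma}
\begin{proof}
Add a disjoint copy of $\cT$, on which $\lambda$ is the identity, and read off the valuation from $\lambda$.
For $x\in G$ and $b\notin A$ add an edge $x\rel{b}t$ whenever $\lambda(x)\rel{b}t$.
We show by induction on subformulas, including tests, that a formula in $\Sigma$ holds at $x$ iff it is in $\lambda(x)$.
Only $[\alpha]\chi$ needs attention.
By the induction hypothesis $\lambda$ maps executions of $\alpha$ to executions in $\cT$, so $[\alpha]\chi\in\lambda(x)$ implies that $[\alpha]\chi$ holds at $x$.
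If $[\alpha]\chi\notin\lambda(x)$, the demand supplies the first part of a witness, and the rest of that witness is available in the copy of $\cT$.
\end{proof}

Each demand is recognised by a finite automaton whose states pair a type with a state of an automaton for $\alpha$.
The \emph{monitor} is the disjoint union of all these automata and of $\cT$ restricted to $A$.
Thus the monitor is a finite graph with edge labels from $A$, together with an edge-preserving map $u\mapsto\bar u$ to $\cT$ such that $\bar t=t$ for $t\in T$.
A demand $d$ of $t$ has an initial state $u_d$ with $\bar u_d=t$, and it consists of the images of the monitor paths from $u_d$ to its final states.

\section{Algorithm and Overview}\label{sec:overview}

The algorithm maintains a family $\cS$ of subsets of $T$.
Informally, these are the sets of types that test-free $\sigma$-formulas may still be unable to tell apart.
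The following definitions are relative to $\cS$.
We use an extra value $\Omega$, which signals failure and counts as a proper superset of every set of types.

\begin{definition}
A \emph{flag} is a subfamily $C\subseteq\cS$ that is linearly ordered by inclusion.
We write $\rd{X}{C}$ for the least member of $C\cup\{\Omega\}$ that includes $X$.

A \emph{ladder} is a map $f\colon 2^T\cup\{\Omega\}\to\cS\cup\{\Omega\}$ such that $f(\Omega)=\Omega$, $f(X\cup Y)=f(X)\cup f(Y)$, and the values other than $\Omega$ form a flag.
The size of this flag is the \emph{rank} of $f$.

A \emph{claim} is a triple $(u,f,v)$ of two monitor states and a ladder such that $\bar v$ belongs to every member of the flag of $f$.
Its rank is that of $f$.
\end{definition}

A claim summarises a path on which the monitor goes from $u$ to $v$.
The intended reading is that states with types in $X$ can imitate this path and arrive at types in $f(X)$.

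Ladders are closed under composition, and $\rd{\cdot}{C}$ is a ladder.
The \emph{product} of $(u,f,v)$ and $(v,g,v')$ is $(u,g\circ f,v')$.
For sets of claims, $EE'$ is the set of all defined products.
The \emph{rounding} of $(u,f,v)$ to a flag $C$ is $(u,\rd{f(\cdot)}{C},v)$.

The third operation is the important one.
In the model of~\cite{Gat26} a looping state imitates a long chain, although it cannot follow the chain to its end step by step.
It succeeds because detours take it to copies of the later points of the chain.
In the next definition $f$ is the loop and the $g_t$ are the detours.

\begin{definition}\label{d:drop}
Let $(u,f,u)$ be a claim with $f\circ f=f$, and let $Q\subsetneq P$ be consecutive members of the flag $C$ of $f$.
Put $P\dn:=Q$ and $R\dn:=R$ for all other $R\in C\cup\{\Omega\}$, and let $f\dn(X):=f(X)\dn$.
Let $Z$ be a set of claims, and suppose that for each $t\in P$ it contains a claim $(t,g_t,v_t)$ with
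\begin{equation}\label{e:detour}
f(g_t(R))\subseteq R\dn\qquad\text{for all $R\in C$ with $R\supseteq P$.}
\end{equation}
Then the claim $(u,f\dn,u)$ is a \emph{$Z$-drop} of $(u,f,u)$.
\end{definition}

\begin{definition}
For sets of claims $E$ and $Z$, let $\Phi_E(Z)$ be the least superset of $E$ that is closed under products, roundings and $Z$-drops.
The map $\Phi_E$ is monotone, and $E^\sharp$ denotes its greatest fixpoint.

For $a\in A$ let $E_a$ consist of the claims $(u,f,v)$ such that $u\rel{a}v$ and, whenever $f(X)\neq\Omega$, every type in $X$ has an $a$-successor in $f(X)$.
Let $\cE$ be the least family of sets of claims that contains all $E_a$, is closed under products, and contains $E^\sharp$ for every $E\in\cE$ with $EE=E$.
\end{definition}

The greatest fixpoint allows detours to justify each other in a circle.
We work with sets of claims because a test-free program must be unable to distinguish the label of a detour from that of its loop.

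\begin{definition}
A set $O\in\cS$ \emph{survives} if for every $t\in O$ and every demand $d$ of $t$, either $u_d$ is final, or $\bigcup\cE$ contains a claim $(u_d,f,v)$ with $v$ final for $d$ and $f(O)\neq\Omega$.
A set of types is \emph{mixed} if it contains a type with $\phi$ and a type without $\psi$.
\end{definition}

\textbf{The algorithm.}
Start with the family $\cS$ of all sets of types that agree on the proposition letters in $\sigma$.
Compute $\cE$, delete the members of $\cS$ that do not survive, and repeat until nothing changes.
Call the result $\cS_*$.
Answer that a test-free $\sigma$-interpolant exists iff $\cS_*$ has no mixed member.

The correctness proof has four steps.
\begin{enumerate}[(1)]
\item We measure how well a claim describes a path in a Kripke model, and show that drops keep the error bounded under iteration (Lemma~\ref{l:key}).
\item It follows that $\bigcup\cE$ describes all paths with bounded error. If no mixed set remains, this gives an interpolant (Lemmas~\ref{l:cover} and~\ref{l:yes}).
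\item Given any test-free candidate $\theta$, we unfold the derivations of the claims into a graph in which $\theta$ cannot notice the drops (Lemma~\ref{l:lift}).
\item If a mixed set remains, this graph gives models of $\phi$ and $\lnot\psi$ that agree on $\theta$ (Lemma~\ref{l:no}).
\end{enumerate}

\section{Paths, Semigroups and Interpolants}\label{sec:interpolants}

A \emph{complete conjunction} over a finite set of formulas contains each of them or its negation.
Let $\Delta_0$ be the set of proposition letters in $\sigma$.
Obtain $\Delta_{j+1}$ from $\Delta_j$ by adding all $\langle\alpha\rangle\chi$ where $\alpha$ is a test-free program over $A$ with at most $j+1$ symbols and $\chi$ is a complete conjunction over $\Delta_j$.
For states of arbitrary models, write $x\equiv_j y$ if they agree on the finite set $\Delta_j$.
Let $S^j(x)$ be the set of types of all $y\equiv_j x$.
These sets decrease with $j$, and we denote their eventual value by $S^\infty(x)$.

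Call $\cS$ \emph{safe} if there is a $j_0$ with $S^j(x)\in\cS$ for all $x$ and all $j\geq j_0$.
The initial family is safe, and we want to show that deletion preserves safety.
So we fix a safe $\cS$ and shift the indices to make $j_0=0$.
For every regular $L\subseteq A^+$ there is a number $j_L$, with $j_{\{a\}}=0$, such that for $j\geq j_L$:
\begin{equation}\label{e:match}
\text{if } x'\equiv_{j+1}x \text{ and } x\rel{L}y,\text{ then } x'\rel{L}y' \text{ for some } y'\equiv_j y.
\end{equation}
The \emph{level} of $X$ at $x$ is $\ell_x(X):=\sup\{j\mid X\subseteq S^j(x)\}$.
It may be $\infty$, and it is $-1$ if there is no such $j$, in particular for $X=\Omega$.
We have $\ell_x(\varnothing)=\infty$ and $\ell_x(X\cup Y)=\min(\ell_x(X),\ell_x(Y))$, and
\begin{equation}\label{e:level}
x\equiv_j x'\quad\text{implies}\quad \ell_{x'}(X)\geq\min(j,\ell_x(X)).
\end{equation}

\begin{definition}
A \emph{run} is a nonempty $A$-path in a Kripke model, say from $x$ to $y$, together with a monitor path, say from $u$ to $v$, that has the same image in $\cT$.
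A claim $(u,f,v)$ \emph{describes} this run \emph{with loss} $c\in\mathbb N$ if
\[ \ell_y(f(X))\geq\ell_x(X)-c\qquad\text{for all }X. \]
A set $E$ of claims \emph{describes} $L\subseteq A^+$ if there is a $c$ such that every run with label in $L$ is described with loss $c$ by a member of $E$.
\end{definition}

Losses add up under products.
So if $E$ describes $L$ and $E'$ describes $L'$, then $EE'$ describes $LL'$.
The languages described by a fixed $E$ are closed under finite unions.

\begin{lemma}\label{l:letters}
The set $E_a$ describes $\{a\}$, and the set of all claims describes $A^+$.
\end{lemma}
\begin{proof}
For an edge $x\rel{a}y$ put $f(X):=S^{\ell_x(X)-1}(y)$ if $\ell_x(X)\geq1$, and $f(X):=\Omega$ otherwise.
This is a ladder with loss $1$, and by \eqref{e:match} the resulting claim is in $E_a$.
For an arbitrary run ending in $y$, the ladder with $f(X):=S^\infty(y)$ for all $X\subseteq T$ has loss $0$.
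\end{proof}

\begin{lemma}\label{l:key}
If $E$ describes a regular language $L\subseteq A^+$, then $E^\sharp$ describes $L^+$.
\end{lemma}
\begin{proof}
We obtain $E^\sharp$ by applying $\Phi_E$ finitely often to the set of all claims.
By Lemma~\ref{l:letters} it therefore suffices to assume that $Z$ describes $L^+$ and to show that $F:=\Phi_E(Z)$ does so too.
Since $E\subseteq F$ and ranks are bounded, this follows from the next statement, which we prove by induction on $r$.

\begin{quote}
For every $c$ there is a $c'$ with the following property.
If a run is a concatenation of pieces, each with label in $L^+$ and described with loss $c$ by a claim in $F$ of rank at most $r$, then it is described with loss $c'$ by a claim in $F$.
\end{quote}

For $r=0$ there are no pieces, as $f(\varnothing)$ must have level $\infty$.
Let $r\geq1$.
We may assume that $c\geq\max(1,j_{L^+})$ and that $Z$ describes $L^+$ with loss $c$.
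Let $N$ be the number of claims and $B:=2c(N^2+1)+c$.
We will find a claim in $F$ with loss $B+3c$ that either describes the whole run, or describes a nonempty initial sequence of pieces and has rank below $r$.
This is enough.
Repeating it on the remainder cuts the run into pieces of rank below $r$, to which the induction hypothesis applies, and at most one further piece.

Let the $i$-th piece lead from $x_{i-1}$ to $x_i$ and be described by $\kappa_i=(u_{i-1},f_i,u_i)$.
As long as $f_i\circ\dots\circ f_1$ has rank $r$, list its values as
\[ P^i_1\subsetneq\dots\subsetneq P^i_r\subsetneq P^i_{r+1}=\Omega,\qquad\text{and put }\ \ell^i_m:=\ell_{x_i}(P^i_m). \]
These are then also all the values of $f_i$.
For $i>1$ monotonicity gives $f_i(P^{i-1}_m)=P^i_m$, and hence $\ell^i_m\geq\ell^{i-1}_m-c$.
Call $i$ \emph{regular} if $f_i\circ\dots\circ f_1$ has rank $r$ and
\begin{equation}\label{e:regular}
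\ell^i_m\geq\ell^1_m-B\qquad\text{and}\qquad \ell^i_{m+1}<\ell^1_m-B-2c\qquad\text{for all }m\leq r.
\end{equation}
For regular $i$, the first inequality shows that $\kappa_1\cdots\kappa_i$ describes the first $i$ pieces with loss $B+c$.
So we are done if all indices are regular.
Otherwise let $i$ be the first one that is not.
Then $\kappa_1\cdots\kappa_i$ has loss $B+2c$, and we are done if its rank is below $r$.
Two cases remain.

\emph{The second inequality fails for some $m$.}
Round $\kappa_1\cdots\kappa_i$ to its own flag with $P^i_m$ removed.
This replaces the value $P^i_m$ by $P^i_{m+1}$.
The result has rank $r-1$ and loss $B+3c$.

\emph{The first inequality fails for some $m$.}
Then $\ell^1_m,\dots,\ell^i_m$ are all finite, and so $m\geq2$ because $\ell^1_1=\infty$.
For $p=1,\dots,N^2+1$ let $k_p+1$ be the first index at which this sequence is at most $\ell^1_m-2cp$.
At that index it is still above $\ell^1_m-2cp-c\geq\ell^1_m-B$.
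Hence $1\leq k_1<k_2<\cdots$, and $k_p+1<i$ for all $p$.
Two of these numbers, say $k<k'$, satisfy $(\kappa_k,\kappa_{k+1})=(\kappa_{k'},\kappa_{k'+1})$.
By their choice,
\begin{equation}\label{e:fall}
\ell^{k'+1}_m<\ell^k_m-2c.
\end{equation}
The product $\kappa_{k+1}\cdots\kappa_{k'}\in F$ has the form $(u_k,f,u_k)$.
Its flag is $C=\{P^k_1,\dots,P^k_r\}$ and $f$ fixes each member of $C$, so $f\circ f=f$.
We show that it has a $Z$-drop with $P:=P^k_m$ and $Q:=P^k_{m-1}$.

Let $t\in P$ and $j:=\ell^k_m$.
By \eqref{e:regular} we have $-1\leq\ell^k_{m+1}<j-2c$, so $j\geq 2c$.
Choose $x'\equiv_j x_k$ of type $t$.
By \eqref{e:match} there is a path with label in $L^+$ from $x'$ to some $y'\equiv_{j-1}x_{k'}$.
With its image in $\cT$ as the monitor path, this is a run.
Let $(t,g_t,v_t)\in Z$ describe it with loss $c$.

Consider $R=P^k_n$ with $m\leq n\leq r$.
Since $\ell^k_n\leq j$, applying \eqref{e:level} at both ends of the new run gives $\ell_{x_{k'}}(g_t(R))\geq\ell^k_n-c$.
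Write $f_{k'+1}(g_t(R))=P^{k'+1}_{n'}$.
As $k$ and $k'+1$ are regular,
\[ \ell^{k'+1}_{n'}\ \geq\ \ell^k_n-2c\ \geq\ \ell^1_n-B-2c\ >\ \ell^{k'+1}_{n+1}. \]
Thus $n'\leq n$, and for $n=m$ we even get $n'<m$ from \eqref{e:fall}.
Since $f_{k'+1}=f_{k+1}$, we have $f_{k+1}(g_t(R))=P^{k+1}_{n'}$, and therefore $f(g_t(R))=P^{k'}_{n'}=P^k_{n'}\subseteq R\dn$.
This is \eqref{e:detour}.

So $F$ contains $\kappa_1\cdots\kappa_k\cdot(u_k,f\dn,u_k)$.
This claim has rank $r-1$, and its ladder is pointwise included in that of $\kappa_1\cdots\kappa_{k'}$.
It therefore describes the first $k'$ pieces with loss $B+c$.
\end{proof}

To pass from letters to all of $A^+$ we use the factorization forest theorem in the following form.

\begin{fact}[\cite{Sim90}]\label{f:simon}
Let $\Gamma$ be a finite alphabet and $\eta$ a homomorphism from $\Gamma^+$ to a finite semigroup.
Let $V_{0,e}:=\Gamma\cap\eta^{-1}(e)$.
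Let $V_{n+1,e}$ be the union of $V_{n,e}$, of all $V_{n,e'}V_{n,e''}$ with $e'e''=e$, and, if $e$ is idempotent, of $V_{n,e}^+$.
Then for some $n$ we have $V_{n,e}=\eta^{-1}(e)$ for all $e$.
\end{fact}

\begin{lemma}\label{l:cover}
The set $\bigcup\cE$ describes $A^+$.
\end{lemma}
\begin{proof}
The family $\cE$ is a finite semigroup.
Choose $\omega\geq1$ such that all $\omega$-th powers in it are idempotent.
For idempotent $E$ put $E^\circ:=(EE^\sharp E)^\omega$, and note that $E\subseteq E^\circ$.
If $E$ describes a regular $L$, then $E^\circ$ describes $L^+$.
Indeed, it describes $(LL^+L)^\omega$ by Lemma~\ref{l:key}, and each of the finitely many remaining powers of $L$ is described by $E$.

We prove the following for all ideals $I$ of $\cE$, by induction on $|I|$.
\begin{quote}
If $(L_\gamma)_{\gamma\in\Gamma}$ are finitely many regular languages and each $L_\gamma$ is described by some $E_\gamma\in I$, then $(\bigcup_\gamma L_\gamma)^+$ is covered by finitely many regular languages, each described by a member of $\cE$.
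\end{quote}
The lemma follows by taking $I=\cE$ and the languages $\{a\}$.

The case $I=\varnothing$ is trivial.
Otherwise remove a maximal $\mathcal J$-class from $I$, which leaves a smaller ideal $I'$.
If $E\in I$ is idempotent and $E^\circ\notin I'$, then $E$ and $E^\circ$ are $\mathcal J$-equivalent idempotents with $E^\circ=EE^\circ E$.
In a finite semigroup this implies $E^\circ=E$.

For $w\in\Gamma^+$ let $L_w$ and $E_w$ be the corresponding products.
Call $w$ \emph{low} if $E_w$ is included in a member of $I'$, and \emph{high} if it has no low factor.
If $w$ is high and $E_w$ is idempotent, then $E_w^\circ=E_w$ by the previous paragraph.
So when Fact~\ref{f:simon} is applied to $w\mapsto E_w$, the high words are generated even if we take $V_{n,E}^+$ only for idempotents with $E^\circ=E$.
Substitute $L_\gamma$ for $\gamma$ in these restricted sets $V_{n,E}$.
By induction on $n$ the resulting languages are regular and described by $E$.
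Hence each $E$ describes a regular language $L(E)$ that includes $L_w$ for all high $w$ with $E_w=E$.

Every word in $\Gamma^+$ splits into zero or more blocks, each a shortest prefix of the remainder that is not high, followed by a high or empty word.
A block has the form $w_1w_2\gamma$, where $w_1$ and $w_2$ are high or empty and $w_2\gamma$ is low, say $E_{w_2\gamma}\subseteq E'\in I'$.
Its language is included in $L(E_{w_1})L(E_{w_2})L_\gamma$, which is described by $E_{w_1}E'\in I'$; here factors for empty words are omitted.
There are finitely many such languages.
Apply the induction hypothesis to them, and account for the final high word by one more factor $L(E)$.
\end{proof}

\begin{lemma}\label{l:yes}
If $\cS_*$ has no mixed member, then $\phi\to\psi$ has a test-free $\sigma$-interpolant.
\end{lemma}
\begin{proof}
Let $\cS$ be safe and let $c$ be the loss given by Lemma~\ref{l:cover}.
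We show that $O=S^j(x)$ survives for all $x$ and all $j\geq c$.
Take $t\in O$, a demand $d$ of $t$, and a state $x'\equiv_j x$ of type $t$.
Since $x'$ meets $d$, either $u_d$ is final or there is a run from $x'$ whose monitor path leads from $u_d$ to a final state.
If $(u_d,f,v)\in\bigcup\cE$ describes this run with loss $c$, then $f(O)$ has level at least $j-c\geq0$, so $f(O)\neq\Omega$.

Thus every round preserves safety and $\cS_*$ is safe.
Choose $j$ with $S^j(x)\in\cS_*$ for all $x$.
Let $\theta$ be the disjunction of the complete conjunctions over $\Delta_j$ that are consistent with $\phi$.
Then $\phi\to\theta$ is valid.
If some $y$ satisfied $\theta\land\lnot\psi$, then $S^j(y)$ would be mixed.
\end{proof}

\section{Countermodels and Proofs}\label{sec:models}

Now let $\cS=\cS_*$, so that every member of $\cS$ survives.
Fix a number $K\geq1$ and a homomorphism $h$ from $A^+$ to a finite semigroup.
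They will bound the depth and the programs of a candidate interpolant.

We first fix a derivation for each claim.
Enumerate $\cE$ so that each member is presented as some $E_a$, as a product $E'E''$ of earlier members, or as $F^\sharp$ for an earlier idempotent $F$.
Accordingly, define $h(E)$ to be $h(a)$, or $h(E')h(E'')$, or an idempotent power $h(F)^n$.
A \emph{symbol} is a pair $\xi=(E,\kappa)$ with $\kappa\in E\in\cE$.
We put $h(\xi):=h(E)$ and write $f_\xi$ for the ladder of $\kappa$.
Each symbol is assigned one of four forms.
\begin{itemize}
\item A \emph{letter symbol} has $E$ presented as $E_a$.
\item A \emph{product symbol} has constituents $\xi_1,\dots,\xi_n$ whose claims multiply to $\kappa$, with $h(\xi_1)\cdots h(\xi_n)=h(\xi)$.
\item A \emph{rounding symbol} has a constituent $\xi'$ with $h(\xi')=h(\xi)$ whose claim, rounded to a flag $C$, is $\kappa$.
\item A \emph{drop symbol} has a constituent $\tau$ with claim $(u,f,u)$ and \emph{detours} $\pi_t$ with claims $(t,g_t,v_t)$, such that $\kappa=(u,f\dn,u)$ as in Definition~\ref{d:drop}.
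The values $h(\xi)$, $h(\tau)$ and $h(\pi_t)$ are one and the same idempotent $e$.
\end{itemize}
For $E=F^\sharp=\Phi_F(E)$ this is possible because a claim of $F=F^n$ is a product of $n$ claims of $F$, and every other claim of $E$ is a product, rounding or $E$-drop of claims generated before it.
The constituent relation is therefore well-founded.
Detours are not counted as constituents.
When discussing a drop symbol we use $f,C,P,Q$ and ${}\dn$ as in Definition~\ref{d:drop}.

\begin{definition}
An \emph{instruction} is a symbol, a flag, a \emph{mark} $\at(O)$ with $\varnothing\neq O\in\cS$, or a \emph{hub}.
Each drop symbol has its own hubs $H_0,\dots,H_K,H_\infty$.
The nodes of the graph $\cG$ are pairs $(X,s)$ of a set $X\subseteq T$ and a finite stack $s$ of instructions, with its top on the left.
A mark $\at(O)$ may occur only at the top, and then we require $X\subseteq O$.

Edges are labelled by an element of $A$ or are \emph{silent}.
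Edges whose target would have the set $\Omega$ are omitted.
A node $(X,\xi s)$ has no outgoing edge if $f_\xi(X)=\Omega$, and otherwise has exactly one:
\[
\begin{array}{ll}
(X,\xi s)\rel{a}(f_\xi(X),\at(O)\,s) & \text{for a letter symbol, with $O$ largest in the flag of $f_\xi$,}\\
(X,\xi s)\to(X,\xi_1\cdots\xi_n\,s) & \text{for a product symbol,}\\
(X,\xi s)\to(X,\xi'\,C\,s) & \text{for a rounding symbol,}\\
(X,\xi s)\to(X,\tau\,C\,H_\infty\,s) & \text{for a drop symbol.}
\end{array}
\]
Flags and marks have the edges
\[ (X,Cs)\to(\rd{X}{C},s),\qquad (X,\at(O)s)\to(X,s),\qquad (X,\at(O)s)\to(O,\xi). \]
The last of these, called a \emph{jump}, exists for every symbol $\xi$.
The hubs of a drop symbol have the following edges for $R\in C$, where $\infty-1=\infty$:
\begin{enumerate}[(H1)]
\item $(R,H_is)\to(R,\tau\,C\,H_{i-1}\,s)$ if $i\geq1$.
\item $(R,H_is)\to(R\cup P,\pi_t\,\tau\,D\,H_j\,s)$ for every choice of $t\in P$, $R_0\in C$ and $j\in\{0,\dots,K,\infty\}$.
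Here $D$ consists of the members of $C$ that include $R_0\cup(R\cup P)\dn$.
\item $(R,H_\infty s)\to(R\dn,H_Ks)$.
\item $(R,H_0s)\to(\rd{R}{C\setminus\{P\}},s)$.
\end{enumerate}
The graph $\cG^+$ has a node $(X,s,t)$ above $(X,s)$ for each $t\in X$.
Two such nodes, with types $t$ and $t'$, inherit a silent edge of $\cG$ if $t=t'$, and inherit an $a$-edge if $t\rel{a}t'$.
\end{definition}

Every edge of $\cG$ lifts to $\cG^+$ from every node above its source, except for (H3) with $R=P$.
Our task is to show that this exception cannot be observed.

Consider jump-free paths in $\cG$ from $(X,\xi s)$.
Such a path is an \emph{inner path} if its stack never equals $s$, and a \emph{traversal} if it ends at its first node with stack $s$.
The last edge of a traversal is silent.
Two paths are \emph{twins} if they use the same rules in the same order, with the same choices in (H2).
The flags $D$ that they push may differ.
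The next lemma says that the possible paths through a symbol do not depend on the set with which we enter it.

\begin{lemma}\label{l:twin}
Suppose $f_\xi(X)\neq\Omega$ and $f_\xi(X')\neq\Omega$.
Every inner path or traversal from $(X,\xi s)$ has a unique twin of the same kind from $(X',\xi s')$, and the two have the same edge labels and marks.
The label of a traversal has $h$-value $h(\xi)$.
Moreover, for some $Y\subseteq T$, the traversal and its twin end in $(f_\xi(X)\cup Y,s)$ and $(f_\xi(X')\cup Y,s')$.
\end{lemma}
\begin{proof}
We use induction on the length of the path.
For a letter symbol take $Y=\varnothing$.

For the other cases we make an observation.
Suppose the two paths have reached sets $X_1\cup Y$ and $X_1'\cup Y$, their next instruction is the same symbol or flag, and its ladder $g$ satisfies $g(X_1)\neq\Omega\neq g(X_1')$.
Since $g$ preserves unions, both paths are stuck if $g(Y)=\Omega$, and otherwise neither is.
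In the latter case the twin can follow, by the induction hypothesis if the instruction is a symbol.
If the instruction is completed, the new sets are $g(X_1)\cup Y_1$ and $g(X_1')\cup Y_1$ for a common $Y_1$.
This settles product and rounding symbols.

For a drop symbol we check an invariant at the hubs directly on top of $s$ and $s'$.
There the sets are $X_1\cup Y$ and $X_1'\cup Y$ with $Y\in C$.
The pair $(X_1,X_1')$ is $(f(X),f(X'))$ until (H2) or (H3) has been used at one of these hubs, and is $(f\dn(X),f\dn(X'))$ afterwards.

By the observation this holds at the first hub, and it is preserved through (H1) because $f$ fixes the members of $C$.
It is preserved by (H3) because ${}\dn$ is idempotent and preserves unions on $C$.
If (H2) is used at a set $R$, then \eqref{e:detour} lets us apply the observation to $\pi_t$ and then to $\tau$.
We arrive at $f(g_t(R\cup P))\cup Y_1$, with the same $Y_1$ for both paths.
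By \eqref{e:detour} again, the flag $D$ turns this set into
\[ (R\cup P)\dn\cup R_0\cup\rd{Y_1}{C}\ =\ R\dn\cup Q\cup R_0\cup\rd{Y_1}{C}. \]
So either both paths are stuck or the invariant is preserved.
Finally, (H4) can only be used after (H2) or (H3).
Then $X_1,X_1'\in C\setminus\{P\}$, so either both paths are stuck or they end in $f\dn(X)$ and $f\dn(X')$, each joined with $\rd{Y}{C\setminus\{P\}}$.
The $h$-value of the traversal is a positive power of $e$, hence $e$.
\end{proof}

\begin{lemma}\label{l:pass}
Let $\xi$ have the claim $(u,f_\xi,v)$ and let $f_\xi(X)\neq\Omega$.
\begin{enumerate}[(a)]
\item If $\bar u\in X$, some traversal lifts to a path from $(X,\xi s,\bar u)$ to $(f_\xi(X),s,\bar v)$ whose labelled edges have the same image in $\cT$ as a monitor path from $u$ to $v$.
\item For every $t\in X$, some traversal lifts to a path from $(X,\xi s,t)$ to a node above $(f_\xi(X),s)$.
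\end{enumerate}
\end{lemma}
\begin{proof}
We prove first (a) for all symbols and then (b), each by induction along the constituent relation.
Letter, product and rounding symbols are immediate, so let $\xi$ be a drop symbol.

For (a), pass through $\tau$ to $(f(X),H_\infty s,\bar u)$.
Take (H3), which is possible because $\bar u$ belongs to all members of $C$.
Then use (H1) $K$ times, passing through $\tau$ by the induction hypothesis, and leave by (H4).
No detour is used.

For (b), pass through $\tau$ to some node $(f(X),H_\infty s,t')$.
If $f(X)\neq P$, then (H3) lifts and we continue in the same way.
If $f(X)=P$, take (H2) with the detour $\pi_{t'}$, $R_0=Q$ and $j=0$.
Pass through $\pi_{t'}$ by (a) and through $\tau$ by the induction hypothesis.
By \eqref{e:detour} we arrive above $(Q,H_0s)$, and we leave by (H4).
\end{proof}

A node of $\cG$ or $\cG^+$ is \emph{visible} if its stack begins with a mark $\at(O)$.
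Its \emph{valuation} is the valuation of the letters in $\sigma$ on which the types in $O$ agree.
A \emph{move} is a finite path whose last edge is labelled, so every move ends in a visible node.

\begin{definition}
Any two nodes of $\cG$ or $\cG^+$ are related by $\approx_0$.
Two moves \emph{$k$-match} if their labels have the same $h$-value and their ends have the same valuation and are related by $\approx_k$.
We put $x\approx_{k+1}y$ if every move from either node is $k$-matched by a move from the other.
\end{definition}

These are equivalence relations, and $\approx_{k+1}$ refines $\approx_k$.

\begin{lemma}\label{l:inner}
In the setting of Lemma~\ref{l:twin}, suppose that the ends of any two twin traversals are related by $\approx_k$.
Then so are the ends of any two twin inner paths.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial.
Extend one of the two inner paths by a move.
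If the result is still an inner path, answer with the twin and use the induction hypothesis.
If the move jumps before a traversal is completed, the twin can jump to the same node and copy the rest.
Otherwise the move completes a traversal and continues with a move from its end.
Follow the twin to the end of its traversal and use the assumption.
\end{proof}

Now fix a drop symbol and a stack $s$, and consider a move from $(R,H_is)$ that begins with (H1) or (H2).
Call it \emph{long} if it later visits a node of the form $(R_0,H_js)$ before any jump, and \emph{short} otherwise.
We will answer long moves by detours and short moves by twins.

\begin{lemma}\label{l:long}
Let $R\in C$ with $R\supseteq Q$.
\begin{enumerate}[(a)]
\item A long move from $(R,H_is)$ reaches the first such node $(R_0,H_js)$ with $h$-value $e$, and $R_0\supseteq R\dn$.
\item For all $i,j$ and all $R_0\in C$ with $R_0\supseteq R\dn$ there is a path of $h$-value $e$ from $(R,H_is)$ to $(R_0,H_js)$.
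If $R=P$ and $t\in P$, it can be chosen so that it lifts from $(P,H_is,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $h$-value is $e$ by Lemma~\ref{l:twin}.
After (H1) the same lemma gives $R_0\supseteq f(R)=R$, and after (H2) we have $R_0\in D$.

(b) Take (H2) with the choices $t,R_0,j$, where $t\in P$ is arbitrary if it is not given.
Pass through $\pi_t$ by Lemma~\ref{l:pass}(a) and through $\tau$ by Lemma~\ref{l:pass}(b).
The set reached is $f(g_t(R\cup P))\subseteq(R\cup P)\dn=R\dn\subseteq R_0$, and $D$ rounds it to $R_0$.
\end{proof}

\begin{lemma}\label{l:hub}
Let $R,R'\in C$ both include $Q$, with $R\dn=(R')\dn$, and let $k\leq K$.
\begin{enumerate}[(a)]
\item If $i,i'\geq k$, then $(R,H_is)\approx_k(R',H_{i'}s)$.
\item If $i,i'>k$, then every short move from $(R,H_is)$ is $k$-matched by a move from $(R',H_{i'}s)$ with the same number of edges.
\end{enumerate}
\end{lemma}
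\begin{proof}
Part (a) is trivial for $k=0$.
Assume (a) for $k$; we prove (b) for $k$.
Since $R\cup P=R'\cup P$, the two nodes have the same (H2)-successors, so a move beginning with (H2) can be copied.
A short move beginning with (H1) continues with an inner path of $\tau$, possibly followed by a jump and further edges.
By Lemma~\ref{l:twin}, twin traversals of $\tau$ end in
\[ (R\cup Y,\,C\,H_{i-1}\,s)\qquad\text{and}\qquad(R'\cup Y,\,C\,H_{i'-1}\,s). \]
Either neither node has an outgoing edge, or their only edges are silent and lead to hubs with the sets $R\cup\rd{Y}{C}$ and $R'\cup\rd{Y}{C}$, to which (a) applies.
In both cases the two nodes are related by $\approx_k$.
By Lemma~\ref{l:inner}, following the twin inner path, and copying everything from the jump onwards if there is one, gives the required move.

Next we prove (a) for $k+1\leq K$.
Take a move from $(R,H_is)$; the other direction is symmetric.
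If it begins with (H3), discard that edge, as the node $(R\dn,H_Ks)$ satisfies the same assumptions.
So we may assume that it begins with (H1) or (H2).
If it is short, use (b).
If it is long, Lemma~\ref{l:long} lets us reach its next hub from $(R',H_{i'}s)$ with the same $h$-value, and we copy the rest.
\end{proof}

\begin{lemma}\label{l:lift}
If $x^+\in\cG^+$ lies above $x\in\cG$, then $x^+\approx_K x$.
\end{lemma}
\begin{proof}
We first show that every move from $x$ is $(K-1)$-matched by a move from $x$ that lifts from $x^+$.
We use induction on the number of edges, for all $x$ and $x^+$ at once.
If the first edge lifts, lift it and apply the induction hypothesis to the rest, if any.
Otherwise the first edge is $(P,H_\infty s)\to(Q,H_Ks)$, and the rest is a long or a short move from $(Q,H_Ks)$.

If it is long, then by Lemma~\ref{l:long} its next hub can be reached from $x$, with the same $h$-value, by a path that lifts from $x^+$.
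The induction hypothesis applies to the part after that hub.
If it is short, Lemma~\ref{l:hub}(b) gives a $(K-1)$-matching move from $(P,H_\infty s)$.
This move has one edge fewer than the original one, so the induction hypothesis applies to it.

Now $x^+\approx_kx$ follows for all $k\leq K$ by induction on $k$.
A move from $x^+$ is answered by its projection, and a move from $x$ by the lift just constructed.
\end{proof}

\begin{lemma}\label{l:no}
If $\cS_*$ has a mixed member, then $\phi\to\psi$ has no test-free $\sigma$-interpolant.
\end{lemma}
\begin{proof}
Let $\theta$ be a test-free formula over $\sigma$.
Choose $K\geq1$ at least its depth.
Choose $h$ such that, for each program in $\theta$, membership of a nonempty word in the language of that program depends only on its $h$-value.

Let $G$ consist of the visible nodes of $\cG^+$, with an $a$-edge for each move whose label is the single letter $a$.
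Label each node by its type.
This map preserves edges.
To see that demands are met, take a node $(X,\at(O)s,t)$ and a demand $d$ of $t$.
If $u_d$ is final, the empty path suffices.
Otherwise, since $t\in O$ and $O$ survives, some symbol $\xi$ has a claim $(u_d,f_\xi,v)$ with $v$ final and $f_\xi(O)\neq\Omega$.
Jump to $(O,\xi,t)$ and apply Lemma~\ref{l:pass}(a).

By Lemma~\ref{l:label}, $G$ extends to a Kripke model in which the labels are the true types.
The nonempty $A$-paths from a node of $G$ have the same labels and ends as its moves in $\cG^+$.
An induction on formulas therefore shows that nodes of $G$ with the same valuation that are related by $\approx_k$ agree on all subformulas of $\theta$ of depth at most $k$.

Let $O\in\cS_*$ be mixed.
By Lemma~\ref{l:lift} the nodes $(O,\at(O),t)$ for $t\in O$ are pairwise related by $\approx_K$, so they agree on $\theta$.
One of them satisfies $\phi$ and one satisfies $\lnot\psi$.
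Hence $\theta$ is not a $\sigma$-interpolant.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Given PDL formulas $\phi,\psi$ and a finite vocabulary $\sigma$, one can decide in triply exponential time whether $\phi\to\psi$ has a test-free $\sigma$-interpolant.
In particular, Craig interpolant existence is decidable for test-free PDL.
\end{theorem}
\begin{proof}
The algorithm is correct by Lemmas~\ref{l:yes} and~\ref{l:no}.
Let $n$ be the size of the input.
The model $\cT$, restricted to the programs of the input, and the monitor have size $2^{O(n)}$.
They are computable in exponential time, because PDL satisfiability is in \textsc{ExpTime}~\cite{HKT00}.
A ladder is determined by its values on $\varnothing$ and on singletons, so there are $2^{2^{O(n)}}$ ladders, flags and claims.
A single product $EE'$ or fixpoint $E^\sharp$ is thus computable in doubly exponential time, and $\cE$ has at most triply exponentially many members.
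Finally, at most $2^{|T|}$ rounds delete something.
\end{proof}

When the answer is positive, an interpolant can be computed by enumerating candidates.
We leave the exact complexity open.
The problem is \textsc{ExpTime}-hard, since $\top\to\psi$ has a test-free interpolant iff $\psi$ is valid.

\begin{corollary}
It is decidable whether a PDL formula is equivalent to a test-free formula.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} to $\phi\to\phi$ and $\sigma=\voc(\phi)\cup\{a\}$, for any atomic program $a$.
In a test-free equivalent of $\phi$, all other letters can be replaced by $\bot$ and all other atomic programs by $a$.
\end{proof}

\section{Between Test-free and Full PDL}\label{sec:tests}

We now turn to the question of which tests have to be added to obtain interpolation.

\begin{theorem}\label{t:least}
Let $\cL$ be a set of PDL formulas that contains all test-free formulas and is closed under Boolean connectives and under $[\alpha]$ for test-free $\alpha$.
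If every valid implication between members of $\cL$ has an interpolant in $\cL$, then every PDL formula is equivalent to a member of $\cL$.
\end{theorem}
\begin{proof}
Let $\chi$ be a PDL formula and $U$ the union of its atomic programs.
If it has none, it is equivalent to a propositional formula over the same letters.

First let $\chi=\langle\alpha\rangle\delta$, where $\delta$ and all tests in $\alpha$ are propositional.
Take an automaton for $\alpha$ and collect the tests between consecutive steps.
We obtain finitely many states $i$, with $0$ initial, and propositional formulas $\gamma_{i,a,j}$ and $\delta_i$ over $\voc(\chi)$, with the following property.
The formula $\chi$ holds at $x_0$ iff there are a path $x_0\rel{a_1}\cdots\rel{a_m}x_m$ and states $0=i_0,\dots,i_m$ such that each $x_{l-1}$ satisfies $\gamma_{i_{l-1},a_l,i_l}$ and $x_m$ satisfies $\delta_{i_m}$.
With fresh letters $q_i$ and $r_i$, define the test-free formulas
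\begin{align*}
\chi_1&:=\bigwedge_{i\neq0}\lnot q_i\ \land\ [U^*]\bigwedge_{a,j}\Big(\langle a\rangle q_j\to\bigvee_i(q_i\land\gamma_{i,a,j})\Big)\ \land\ \langle U^*\rangle\bigvee_i(q_i\land\delta_i),\\
\chi_2&:=r_0\ \land\ [U^*]\bigwedge_{i,a,j}\big((r_i\land\gamma_{i,a,j})\to[a]r_j\big)\ \land\ [U^*]\bigwedge_i(r_i\to\lnot\delta_i).
\end{align*}
Following the $q_i$ backwards along a path shows that $\chi_1$ implies $\chi$.
Following the $r_i$ forwards shows that $\chi_2$ implies $\lnot\chi$.
So $\chi_1\to\lnot\chi_2$ has an interpolant $\theta\in\cL$, and $\voc(\theta)\subseteq\voc(\chi)$.

Consider the root of a tree model.
If $\chi$ holds there, mark one accepting path with the letters $q_i$ of its automaton states.
This makes $\chi_1$ true, because the root has no incoming edge and every other node has exactly one.
If $\chi$ fails, let $r_i$ hold at the nodes that the automaton can reach in state $i$, which makes $\chi_2$ true.
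Hence $\theta$ and $\chi$ agree at the roots of trees, and by unravelling they are equivalent.

Now let $\chi$ be arbitrary.
Take a fresh letter $q_\rho$ for each subformula $\rho$, including those inside tests.
Let $\rho'$ result from $\rho$ by replacing its immediate subformulas and its outermost test formulas by their letters.
By the first part, each $\rho'$ has an equivalent in $\cL$ with no new vocabulary.
By the closure assumptions so does
\[ \Lambda_q:=[U^*]\bigwedge_\rho(q_\rho\leftrightarrow\rho'). \]
Define $\Lambda_r$ in the same way from a second set of fresh letters.
By induction on $\rho$, the formula $\Lambda_q$ forces $q_\rho$ to agree with $\rho$ at all states reachable by $U^*$.
Hence $(\Lambda_q\land q_\chi)\to(\Lambda_r\to r_\chi)$ is valid, and it has an interpolant in $\cL$ without fresh letters.
In every model the fresh letters can be interpreted so that $\Lambda_q\land\Lambda_r$ holds, so this interpolant is equivalent to $\chi$.
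\end{proof}

Together with~\cite{BP81}, this contains the theorem of~\cite{Gat26} as the case where $\cL$ is the test-free fragment.
More generally, each additional level of nesting of tests strictly increases the expressive power of PDL, by results of Berman and Peterson; see~\cite[Section~10.2]{HKT00}.
This gives the following.

\begin{corollary}
For every $d\in\mathbb N$, the fragment of PDL in which tests are nested at most $d$ deep does not have Craig interpolation.
Neither does the fragment in which all tests are propositional.
\end{corollary}

For the last of these fragments we can again decide which implications are affected.

\begin{corollary}
Given PDL formulas $\phi,\psi$ and a finite vocabulary $\sigma$, it is decidable whether $\phi\to\psi$ has a $\sigma$-interpolant in which all tests are propositional.
\end{corollary}
\begin{proof}
If $\sigma$ has no atomic programs, all formulas over $\sigma$ have propositional equivalents and Theorem~\ref{t:main} applies directly.
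Otherwise take a new atomic program $a_\nu$ for each atomic program $a\in\sigma$ and each complete conjunction $\nu$ over the letters in $\sigma$.
Obtain $\phi'$ and $\psi'$ by substituting $\bigcup_\nu a_\nu$ for $a$.
Let $U$ be the union of all $a_\nu$ and all other atomic programs in $\phi'$ and $\psi'$, and put $\Lambda:=[U^*]\bigwedge_{a,\nu}(\lnot\nu\to[a_\nu]\bot)$.
We show that the required interpolant exists iff
\[ (\Lambda\land\phi')\to(\Lambda\to\psi') \]
has a test-free interpolant over the $a_\nu$ and the letters in $\sigma$.

Given such a test-free interpolant, substitute $\nu?;a$ for $a_\nu$.
This makes $\Lambda$ valid and turns $\phi'$ and $\psi'$ into equivalents of $\phi$ and $\psi$.

Conversely, the substitution defining $\phi'$ and $\psi'$ turns a $\sigma$-interpolant with propositional tests into one for $\phi'\to\psi'$ over the new vocabulary.
Below a state satisfying $\Lambda$, the label of a path over the $a_\nu$ determines the $\sigma$-valuation at all its states but the last.
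There, each subformula $\langle\alpha\rangle\chi$ of the interpolant is equivalent to $\bigvee_\nu\langle L_\nu\rangle(\nu\land\chi)$, where $L_\nu$ is the regular language of those labels that execute $\alpha$ when the last state satisfies $\nu$.
The empty word and the empty language can be handled by Boolean connectives.
Replacing modalities from the inside out thus removes all tests.
\end{proof}

\section{Methodology}\label{sec:method}

The arguments in this paper were found and written by a language model, starting from~\cite{Gat26}.
Unlike the counterexample there, they have not been formalised in Lean, and the algorithm has not been implemented.
Beyond elementary facts on automata and finite semigroups, Theorem~\ref{t:main} depends on the filtration lemma, the complexity of PDL satisfiability and Fact~\ref{f:simon}.
Neither Theorem~\ref{t:main} nor Theorem~\ref{t:least} uses the interpolation theorem for full PDL.

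\end{document}
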